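# Coded All-to-All Below the Bandwidth Tax at Asymptotically Moore-Optimal Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

On a direct-connect network with $N$ nodes and fixed degree, every all-to-all schedule that only forwards data needs $\Omega(\log N)$ times the bandwidth time of a switch. We show that this *bandwidth tax* can be beaten, at asymptotically no cost in latency, if nodes may XOR the data they hold. For every fixed degree $d\ge2$ ($d\ge3$ for bidirectional links) and every sufficiently large $N$, we obtain a topology and an exact all-to-all schedule whose tax is $O((\log N)^{1-\kappa})$, where $\kappa=10^{-14}$. Its number of steps is $1+o(1)$ times the Moore bound. The topology is a standard low-diameter graph with a vanishing fraction of nodes spliced into its links. In contrast, unmodified Kautz graphs and iterated line graphs of a fixed base pay $\Omega(\log N)$ under any coding. The results assume arbitrarily divisible data and free local computation, and their constants are far too large for practice.

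## 1 Introduction

In a direct-connect network, each host has a few ports and relays traffic for the other hosts. Zhao et al. [1] design such networks jointly with their collective schedules. For allgather and allreduce, they come close to the bandwidth performance of a switch in a logarithmic number of steps.

All-to-all, which dominates their large expert-parallel workloads, behaves differently. A typical pair of hosts is at least about $\log_d N$ hops apart, and a message consumes capacity at every hop. This is why [1] treats a low diameter as the way to high all-to-all throughput. It is also the source of the theoretical bound against which their topologies are measured.

That bound assumes that hosts only forward. Yet the same hosts already compute on relayed data during allreduce. This raises a question: *Can a fixed-degree topology perform all-to-all below the bandwidth tax while keeping the latency of the best low-hop topologies?*

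The two goals appear to conflict. If the number of steps is close to the Moore bound, the information for a typical pair must advance in almost every step. If the tax is $o(\log N)$, a typical step can carry only a vanishing fraction of the data. We achieve both goals, using three techniques.

1. A **coded expansion** multiplies the dimension of an all-to-all instance and saves a fixed fraction of the traffic. It adapts a network of OpenAI [5] so that the relative loss in latency is much smaller than the relative saving.
2. A **fast schedule with low-rank correction** finishes far sooner than the diameter allows, and is therefore wrong. Its error has such low rank that a negligible amount of long-distance traffic repairs it exactly.
3. A **splicing construction** places both kinds of traffic on one topology of the prescribed size and degree.

The results are stated in §4 and proved in the appendix.

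## 2 Background & Related Work

### 2.1 All-to-All Throughput

The term bandwidth tax comes from the datacenter literature [3]. All-to-all on direct-connect fabrics is normally optimized as a multi-commodity flow [1, 2, 4]. Basu et al. [2] prove a logarithmic lower bound in that model and find that generalized Kautz graphs come close to it. Our schedules lie outside the flow model and beat this bound by an unbounded factor.

### 2.2 Related Work

The closest earlier work is OpenAI's algorithm for integer multiplication and matrix transposition below $n\log n$ on Turing machines [5]. Coding has since been shown to beat routing in undirected networks [6] and to speed up data rearrangement in external memory [7]. The worst-case gap for $k$ specially chosen source–destination pairs is $\Theta(\log k)$ [8].

A power saving in *total traffic alone* can be extracted from the method of [5], and we do not claim that idea. However, if the base network of such a recursion lengthens dependency chains by any constant factor, the recursion has depth $(\log N)^{1+\Omega(1)}$. To our knowledge, no earlier fixed-degree all-to-all has tax $o(\log N)$ even in $O(\log N)$ steps. We obtain the optimal leading constant in the number of steps.

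Section 5 takes four things from [5]: matrix-labelled registers whose moves are charged by rank, tensor-product stages, set intersections read in two fields, and helper registers that are restored after use. The last two go back to [9, 10] and [11]. We recall two-stage variants of that three-stage network from informal follow-up work, and claim no novelty for using two stages. The property we add is the bound on rounds.

Section 6 uses the interpolation by which Alman and Williams proved matrices non-rigid [12]; see also [13]. Low-rank errors are also repaired in [8], by running the computation a second time.

## 3 Formal Model of Coded All-to-All

### 3.1 Topology, Schedule & Cost Model

We use the notation of [1]. A **degree-$d$ topology** is a digraph with in- and out-degrees at most $d$. Loops and parallel links are allowed. It is **bidirectional** if its links come in opposite pairs. Put $\hat d=d$ for unidirectional topologies and $\hat d=d-1$ for bidirectional ones. Each link has bandwidth $B/d$.

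In **all-to-all**, every node has a separate message of size $M/N$ for every node. In each step of a **coded schedule**, a node sends on each link a prescribed $\mathbb F_2$-linear function of the bits it holds. All messages must be recovered exactly. The costs are

$$T_L=\alpha\cdot(\text{number of steps}),\qquad T_B=\frac dB\sum_{\text{steps}}(\text{largest link load in the step}).$$

As in [1], computation is not charged and data is arbitrarily divisible. Formally, $M$ is a multiple of an integer that depends on the schedule.

At most $O(\hat d^{\,r})$ nodes lie within distance $r$ of a node, so the average distance is at least $\log_{\hat d}N-O(1)$. The total link bandwidth is at most $NB$. Hence

$$T_L\ge\alpha\,(\log_{\hat d}N-O(1))\quad\text{for every schedule,}\tag{1}$$

$$T_B\ge\frac MB\,(\log_{\hat d}N-O(1))\quad\text{for every forwarding schedule.}\tag{2}$$

These are the Moore bound and the bandwidth tax.

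### 3.2 Exchanges & Registers

We first build schedules on *virtual nodes*, the elements of a finite $\mathbb F_3$-vector space $V$. Volumes are measured in units of one node's input.

- In an **exchange of volume $w$ along a subspace $H$**, every node $a$ sends $w/|H|$ to each node of $a+H$. All-to-all is the unit exchange along $V$.
- A **round** is a set of simultaneous exchanges. Nodes compute linear functions between rounds.
- In a **long-haul round of volume $\varepsilon$**, every node $a$ sends $w_b$ to $a+b$ for each $b\in V$, where $\sum_b w_b\le\varepsilon$.

A **register** is an array $x(a,b)$, indexed by $a,b\in V$, of equally long bit strings. Node $a$ stores the entries $x(a,\cdot)$, and $b$ is called the *slot*. All-to-all moves each entry from $(a,b)$ to $(a+b,b)$.

## 4 Overview of Our Approach

Throughout, $\kappa=10^{-14}$, and implied constants may depend on $d$.

**Theorem 1.** *Fix $d\ge2$ in the unidirectional case or $d\ge3$ in the bidirectional case. For every sufficiently large $N$, some $N$-node degree-$d$ topology of that kind has a coded all-to-all schedule with*

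$$T_L\le\alpha\left(\log_{\hat d}N+O\big((\log N)^{1-\kappa}\big)\right),\qquad T_B=O\big((\log N)^{1-\kappa}\big)\cdot\frac MB .$$

Thus (1) is asymptotically attained while (2) is beaten by a factor $\Omega((\log N)^\kappa)$.

The same topology serves other workloads. Call a collective *stripable* if every input and output can be cut into $N$ equal stripes so that output stripe $j$ depends only on the input stripes numbered $j$. This covers every traffic matrix known in advance. It also covers concurrent allgathers, reduce-scatters and allreduces on arbitrary disjoint groups, as in hybrid parallelism.

**Corollary 2.** *On the topology of Theorem 1, every stripable collective with at most $M$ input and $M$ output per node runs within twice the stated $T_L$ and $T_B$.*

Low diameter alone does not give this saving. Let $L^n(G)$ be the $n$-fold line graph expansion used in [1]. Kautz and de Bruijn graphs are special cases.

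**Theorem 3.** *Fix a strongly connected $d$-regular digraph $G$ with $d\ge2$. Every all-to-all schedule on $L^n(G)$, even with nonlinear coding, has $T_B=\Omega(\log N)\cdot M/B$.*

Once coding is allowed, therefore, two topologies of asymptotically optimal diameter can differ in all-to-all throughput by an unbounded factor.

To prove Theorem 1, we first save bandwidth at a very small cost in latency (§5). We then spend part of that saving on a large gain in latency (§6), and map the result onto physical links (§7).

## 5 Coded Expansion

**Intuition:** Two registers each make a trip one hop shorter than a full all-to-all. If they swap contents on the way, both contents complete a full trip. Registers that are travelling anyway carry most of the swap at no cost. Finishing it takes one hop and a few summaries, which is less than the two hops saved.

### 5.1 Positions

Let $V=\mathbb F_3^\mu\otimes Z$. For a $\mu\times\mu$ matrix $Q$, let $\Phi_Q$ move the entry at $(a,b)$ to $(a+(Q\otimes I)b,\,b)$. Then $\Phi_Q\Phi_{Q'}=\Phi_{Q+Q'}$.

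If $Q$ has rank one, with column space spanned by $u$, then $\Phi_Q$ is an exchange along $u\otimes Z$. In general, $\Phi_Q$ takes $\operatorname{rank}Q$ successive such exchanges. If $Q$ is invertible, $\Phi_Q$ is an all-to-all with relabelled slots.

A register at **position** $Q$ has **value** $y$ if its stored array is $\Phi_Qy$. Moving it to $Q'$ means applying $\Phi_{Q'-Q}$, which preserves its value. Values at the same position can be added locally.

An input array $x$ may be declared to be at any position $Q$, with value $\Phi_{-Q}x$. If this value is later output at $Q'$, the output array is $\Phi_{Q'-Q}x$.

### 5.2 The Block Schedule

Set $h=50$ and $\mu=h^2$. Let $\mathcal T$ be the family of 7-subsets of $[h]$, and write $S\sim T$ if $|S\cap T|=3$. Put

$$v=\tbinom{50}{7}=99{,}884{,}400,\qquad r=\tbinom{50}{3}=19{,}600,\qquad \delta=\tbinom73\tbinom{43}4=4{,}319{,}350 .$$

The graph $\sim$ has $v$ vertices and degree $\delta$. We read it in two fields.

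*Over $\mathbb F_3$,* let $P_T=\mathbf 1_T\mathbf 1_T^{\top}$. This is a rank-one idempotent because $7\equiv1$. If $S\sim T$, then $P_SP_T=P_TP_S=0$.

*Over $\mathbb F_2$,* let $R$ be the identity plus the adjacency matrix of $\sim$. For $0\le j\le7$, the number $\binom j3$ is odd exactly when $j\in\{3,7\}$. So $R_{ST}=\binom{|S\cap T|}{3}$, and

$$(Rx)_S=\sum_{\theta\subset S,\ |\theta|=3}\ \sum_{T\supset\theta}x_T .\tag{3}$$

We call the $r$ inner sums the **summaries** of $x$.

**Definition 1 (Block Schedule).** For $(S,T)\in\mathcal T^2$, let $U_{ST}=P_S\otimes P_T$. Place an input $X_{ST}$ at position $U_{ST}$ and an input $Y_{ST}$ at position $0$. There are two stages, each consisting of $v$ parallel groups.

- A group of stage 1 fixes $T$. It has $O=0$, $J=I\otimes P_T$ and start time $\tau=0$.
- A group of stage 2 fixes $S$. It has $O=(I-P_S)\otimes I$, $J=P_S\otimes I$ and $\tau=\mu-h$.

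Inside a group, $i$ and $j$ denote the index that varies. Register $X_i$ moves from $O+U_i$ to $O+J$. Register $Y_j$ moves from $O$ to $O+J-U_j$. Between the stages, $X_{ST}$ and $Y_{ST}$ both move by $(I-P_S)\otimes(I-P_T)$.

Each group has its own *helper* $H_{ij}$ for every ordered pair $i\sim j$. A helper is an ordinary input, and it follows the route

$$0\to O\to O+U_i\to O+J-U_j\to O+J\to I .$$

The following updates are made, with sums over neighbours in $\sim$.

| Time | Position | Stage 1 | Stage 2 |
|---|---|---|---|
| $\tau$ | $O$ | $Y_j\mathrel{+}=\sum_iH_{ij}$ | $H_{ij}\mathrel{+}=Y_j$ |
| $\tau+1$ | $O+U_i$ | $H_{ij}\mathrel{+}=X_i$ | $X_i\mathrel{+}=\sum_jH_{ij}$ |
| $\tau+h-1$ | $O+J-U_j$ | $Y_j\mathrel{+}=\sum_iH_{ij}$ | $H_{ij}\mathrel{+}=Y_j$ |
| $\tau+h$ | $O+J$ | $H_{ij}\mathrel{+}=X_i$ | $X_i\mathrel{+}=\sum_jH_{ij}$ |

Each stage-1 group forms the summaries of its $X$ registers at $O+J$. Each stage-2 group forms the summaries of its $Y$ registers at $O$. All summaries then move to $I$.

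Write $X,Y$ for the initial values and $X',Y'$ for the values after both stages. Let $R_1=R\otimes I$ and $R_2=I\otimes R$. At position $I$, compute $C=X'+R_2Y'$, and output $C+R_1X$ and the helpers. Finally, move $C_{ST}$ to $I-U_{ST}$ and output $C_{ST}+Y'_{ST}$ there.

The last output is one round late. However, the $X$ inputs are not needed until one round after the start. When block schedules are chained, this delay is therefore paid only once.

**Theorem 4.** *Let $m=10^{13}$ and $\gamma=2\cdot10^{-11}$. For every $Z$, all-to-all on $\mathbb F_3^m\otimes Z$ can be performed in $m+1$ rounds of exchanges along subspaces $u\otimes Z$ with $u\ne0$, of total volume at most $(1-\gamma)m$.*

## 6 Fast Schedule with Low-Rank Correction

**Intuition:** A product of $k$ coordinate shifts takes $k$ rounds. In the Fourier basis it depends only on two counts, and these are almost always within roughly $\sqrt k$ of their means. A polynomial of much lower degree thus agrees with the product on almost all frequencies. Only the remaining frequencies need to travel the full distance.

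We identify pairs of bits with $\mathbb F_4=\{0,1,\omega,\omega^2\}$. Operations that are $\mathbb F_4$-linear are then XORs.

Let $V=\bigoplus_{i,l\in[k]}Z_{il}$, where each $Z_{il}$ is a copy of $Z$. Call $V_i=\bigoplus_lZ_{il}$ *row $i$*. Let $\sigma_{il}$ move the entry at $(a,b)$ to $(a+b_{il},b)$, where $b_{il}$ is the component of $b$ in $Z_{il}$. These operators commute, and $\sigma_{il}^3=1$. Both $\sigma_{il}$ and $\sigma_{il}^2$ are exchanges along $Z_{il}$. All-to-all is $g_1\cdots g_k$, where $g_i=\prod_l\sigma_{il}$.

**Definition 2 (Fast Row Operator).** Fix an integer $t\ge1$, a row $i$ and a slot $b$. For $s=1,2$, let

$$z^{(s)}_l=1+\omega^{-s}\sigma_{il}+\omega^{-2s}\sigma_{il}^2 .$$

This is the projection onto the $\omega^s$-eigenspace of $\sigma_{il}$.

Let $k'$ be the number of $l$ with $b_{il}\neq0$. Choose a *window* of $t+1$ consecutive nonnegative integers that contains all those within $t/2$ of $k'/3$. Choose $c_j^{(s)}\in\mathbb F_4$ with $\sum_{j=0}^tc_j^{(s)}\binom\nu j=\omega^{s\nu}$ for every $\nu$ in the window. With $e_j$ the elementary symmetric polynomials, define on slot $b$

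$$f_i=\prod_{s=1,2}\ \sum_{j=0}^tc^{(s)}_j\,e_j\big(z^{(s)}_1,\dots,z^{(s)}_k\big).$$

The schedule applies $f_1,\dots,f_k$ and then adds the compressed errors.

**Theorem 5.** *All-to-all on $V$ can be performed exactly with at most $4tk$ rounds of exchanges along the $Z_{il}$, of total volume at most $6tk^2$, and one long-haul round of volume $4k\,e^{-t^2/2k}$.*

We now implement each exchange of Theorem 5 by repeated coded expansion.

**Theorem 6.** *Let $\rho=10^{-13}$. For all large $n$ there is a list $u_1,\dots,u_\Delta\in\mathbb F_3^n$ and an all-to-all schedule on $\mathbb F_3^n$ consisting of:*

1. *$O(n^{1-\rho})$ short rounds. In round $s$, every node $a$ sends $w_s/\Delta$ to each of $a+u_i$ and $a-u_i$, for every $i$. Here $\sum_sw_s=O(n^{1-\rho})$.*
2. *One long-haul round of volume $\exp(-n^\rho)$.*

*Moreover, $n\le\Delta\le n^{O(1)}$ and $\Delta(n)\le\Delta(n+1)=O(\Delta(n))$.*

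## 7 Topology Construction

**Intuition:** The short rounds have bandwidth and latency to spare, so a small fraction of the nodes can run them. The long-haul round needs Moore-optimal latency but almost no bandwidth. We therefore keep nearly all of a low-diameter graph and hide the short-round network inside a few of its links.

Given $N$, take the largest $n$ such that $N_1:=\Delta(n)3^n\le N/(\log N)^\kappa$. By Theorem 6, $N_1=\Theta(N/(\log N)^\kappa)$ and $n=\Theta(\log N)$.

The **overlay** has node set $\mathbb F_3^n\times\mathbb Z_\Delta$. Node $(a,i)$ has links to $(a\pm u_i,i)$, $(a,2i)$ and $(a,2i+1)$. All in- and out-degrees are 4.

**Definition 3 (Spliced Topology).** Let $G_0$ be a strongly connected $d$-regular topology on $N_0$ nodes, where $N-9N_1\le N_0\le N-8N_1$.

1. Cut a directed Euler tour of $G_0$ into $N_1$ *segments* of $\ell$ or $\ell+1$ links. Then $\ell=\Theta((\log N)^\kappa)$.
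2. Mark one link in each segment. Subdivide it with 8 or 9 new nodes, so that the total becomes $N$. These nodes form a *gateway*, and the fourth is its *hub*. In the bidirectional case, the opposite link passes through the same nodes. If both directions are marked, the two gateways lie in series.
3. Choose a bijection $\varphi$ from overlay nodes to gateways. Attach an overlay node's four incoming links to gateway nodes 1–4 and its four outgoing links to nodes 5–8, one link per node. In the bidirectional case, add the opposite links.

New nodes have degree at most 2 in the unidirectional case and at most 3 in the bidirectional case.

**Theorem 7.** *Fix $d$ as in Theorem 1 and a constant $c$. Let $N$ be large and $G_0$ be as in Definition 3. Suppose one can choose a path for every ordered pair of nodes of $G_0$, each of length at most $D\le c\log N$, so that every link lies on at most $N(\log N)^c$ paths. Then, for some marks and some $\varphi$, the spliced topology has a coded all-to-all schedule with*

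$$T_L\le\alpha\left(D+O\big((\log N)^{1-\kappa}\big)\right),\qquad T_B=O\big((\log N)^{1-\kappa}\big)\cdot\frac MB .$$

*The implied constants depend on $d$ and $c$.*

Theorem 1 follows by taking $G_0$ to be a generalized Kautz graph or a random regular graph.

## 8 Concluding Remarks

The bandwidth tax limits forwarding schedules, but coded schedules can beat it at fixed degree and asymptotically Moore-optimal latency. We have not optimized $\kappa$, and the construction offers nothing at realistic cluster sizes.

Two questions remain. What is the smallest tax that coding can achieve over all fixed-degree topologies? Is a tax of $o(\log N)$ possible within a constant number of steps of the Moore bound?

## Appendix A: Proofs

### A.1 Proof of Theorem 4

**Correctness.** In either stage, each helper is changed twice by the same value, so it is restored. Its original value is added twice to the target register, so it cancels. Each target therefore gains exactly the sum of the neighbouring source values:

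$$Y'=Y+X+R_1X,\qquad X'=X+Y'+R_2Y'.$$

By (3), the summaries supply $R_1X$ and $R_2Y'$ at position $I$. We get $C=X+Y'=Y+R_1X$. So the output at $I$ is $Y$, and the output at $I-U_{ST}$ is $X_{ST}$.

Thus every helper and every $Y$ input undergoes $\Phi_I$. The input $X_{ST}$ undergoes $\Phi_{I-2U_{ST}}$. This matrix is invertible, since $(I-2U_{ST})^2=I$.

**Timing.** For $i\sim j$, the matrix $I-P_i-P_j$ is an idempotent of rank $h-2$. The successive moves therefore have the following ranks.

| Register | Departs at time | Ranks of its moves |
|---|---|---|
| Stage-1 helper | $0$ | $0,\ 1,\ h-2,\ 1,\ \mu-h$ |
| Stage-2 helper | $0$ | $\mu-h,\ 1,\ h-2,\ 1,\ 0$ |
| $X_{ST}$ | $1$ | $h-1,\ (h-1)^2,\ h-1$ |
| $Y_{ST}$ | $0$ | $h-1,\ (h-1)^2,\ h-1$ |
| Stage-1 summary | $h$ | $\mu-h$ |
| Stage-2 summary | $\mu-h$ | $h$ |
| $C_{ST}$ | $\mu$ | $1$ |

At one round per unit of rank, every register meets the times in Definition 1. The helpers and the $Y$ inputs are first needed at time $0$ and are output at time $\mu$. The $X$ inputs are first needed at time $1$ and are output at time $\mu+1$.

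**Volume.** There are $W=2v^2(1+\delta)$ inputs, and we give each register volume $1/W$. A helper moves through total rank $\mu$. The registers $X_{ST},Y_{ST},C_{ST}$ together move through rank $2\mu-1$. The summaries contribute $vr\mu$, which is at most $v^2/2$ because $r\mu=49{,}000{,}000$. The total volume is therefore at most

$$\frac{W\mu-v^2/2}{W}=\mu\left(1-\frac1{4\mu(1+\delta)}\right)\le(1-\gamma)\mu .$$

**Chaining.** Split $\mathbb F_3^m$ into $m/\mu$ blocks of $\mu$ coordinates. Run the block schedule on each in turn, extending its matrices by zero on the other blocks. Every input keeps the same role throughout, and copy $q=0,1,\dots$ starts at time $q\mu$.

By the timing above, each output is ready exactly when the next copy needs it. The last copy ends at time $m+1$. Each input undergoes $\Phi_Q$ for an invertible block-diagonal $Q$, which is an all-to-all. The volumes add up to at most $(1-\gamma)m$. ∎

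### A.2 Proof of Theorem 5

**The coefficients exist.** Suppose the window starts at $\nu_0$. The identity $\binom{\nu_0+x}{j}=\sum_y\binom xy\binom{\nu_0}{j-y}$ writes the matrix $\big(\binom{\nu_0+x}{j}\big)_{0\le x,j\le t}$ as a product of two unitriangular matrices. It is therefore invertible over every field.

**Cost of $f_i$.** For a register $x$, use the recurrence

$$e_j(z_1,\dots,z_l)\,x=\sum_{l'\le l}z_{l'}\,e_{j-1}(z_1,\dots,z_{l'-1})\,x .$$

Passing from $j-1$ to $j$, for all $l$ at once, applies each $z_{l'}$ to one register. This is one round of $2k$ unit exchanges. The coefficients $c_j^{(s)}$ depend only on the row and the slot, so they are applied locally. Hence $f_i$ takes $2t$ rounds and volume $4tk$.

**Rank of the error.** Fix a slot $b$ and a coset of $V_i$. The characters $V_i\to\{1,\omega,\omega^2\}$ give a basis of the $\mathbb F_4$-valued functions on this coset. They are joint eigenvectors of the $\sigma_{il}$.

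For a given character, let $\nu_s$ count the $l$ whose eigenvalue is $\omega^s$. Then $g_i$ acts as $\omega^{\nu_1}\omega^{2\nu_2}$, and $e_j(z^{(s)})$ acts as $\binom{\nu_s}{j}$. So $f_i$ and $g_i$ agree on the character whenever $\nu_1$ and $\nu_2$ both lie in the window.

For a uniformly random character, each $\nu_s$ has distribution $\mathrm{Bin}(k',1/3)$. By Hoeffding's inequality, $g_i-f_i$ has rank at most $\varepsilon|V_i|$ on the coset, where $\varepsilon=4e^{-t^2/2k}$.

**Correction.** Starting from $x_0=x$, compute and keep $x_i=f_ix_{i-1}$ for $i=1,\dots,k$. Telescoping gives

$$g_k\cdots g_1x=x_k+\sum_{i=1}^kg_k\cdots g_{i+1}(g_i-f_i)\,x_{i-1}.\tag{4}$$

On slot $b$, the operator $g_k\cdots g_{i+1}$ is translation by $b_{>i}$, the component of $b$ in the later rows. We compute all $k$ terms of the sum in parallel. Term $i$ is computed as follows.

1. Cut every entry of $x_{i-1}$ into stripes indexed by $V_i$. Node $a$ collects, from its whole coset $a+V_i$, the stripe indexed by its own row-$i$ component. This is a unit exchange along $V_i$, performed as $k$ successive coordinate exchanges.
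2. For each slot $b$, node $a$ applies $g_i-f_i$ to the collected stripe. It expresses the result in a fixed basis of the image and sends the coordinates to $a+b_{>i}$. Over all slots this has volume at most $\varepsilon$.
3. The receiver has the same row-$i$ component as $a$, so it is responsible for the same stripe in the translated coset. It expands the coordinates and distributes the result by reversing step 1.

Each node then adds up (4). Step 2, taken over all $i$, is one long-haul round of volume $k\varepsilon$. The rest takes $2tk+2k\le4tk$ rounds and volume $4tk^2+2k^2\le6tk^2$. ∎

### A.3 Proof of Theorem 6

**Composition.** Put $\eta=6\cdot10^{-13}$. Since $1.7\cdot10^{-11}<\eta\ln m<1.8\cdot10^{-11}$, we have $1-\gamma\le m^{-\eta}$ and $1+1/m\le m^{\eta/100}$.

An exchange along a subspace is an independent all-to-all on each of its cosets. So Theorem 4 can be applied to its own exchanges. Let $p=m^j$ and $Z=(\mathbb F_3^m)^{\otimes j}$. After $j$ levels, all-to-all on $Z$ takes at most $p^{1+\eta/100}$ rounds and volume $p^{1-\eta}$. Every exchange is now along a line spanned by a pure tensor.

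Set $\lambda=\lceil p^{\eta/4}\rceil$, $k=\lambda^4$ and $t=\lambda^3$. Substitute this schedule into Theorem 5, whose space $V$ has dimension $\lambda^8p$. Take the least $j$ with $\lambda^8p\ge n$. Then $\lambda^8p=\Theta(n)$ and $p=\Theta(n^{1/(1+2\eta)})$. For large $n$:

- the number of short rounds is at most $4\lambda^7p^{1+\eta/100}=O(np^{-0.24\eta})=O(n^{1-\rho})$;
- their volume is at most $6\lambda^{11}p^{1-\eta}=O(np^{-\eta/4})=O(n^{1-\rho})$;
- the long-haul volume is at most $4\lambda^4e^{-\lambda^2/2}\le\exp(-n^\rho)$.

**Balancing.** Index the line directions by a coordinate $(i,l)$ and a $j$-tuple of nonzero vectors of $\mathbb F_3^m$. There are $\Delta=\lambda^8(3^m-1)^j$ indices. The stated bounds on $\Delta$ hold because $3^m-1\ge m$, $j=O(\log n)$, and $j$ grows by at most one when $n$ does.

Consider the group $\mathbb Z_{k^2}\times GL_m(\mathbb F_3)^j$, whose first factor permutes the $k^2$ coordinates cyclically. It acts linearly on $V$, and compatibly and transitively on the indices. Split the data into one equal part per group element, and run the correspondingly relabelled schedules in parallel. Each is still an all-to-all. The totals are unchanged, and each round now has the same volume on every index.

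**Reducing the dimension.** Fix a linear surjection $V\to\mathbb F_3^n$. Let each node simulate its preimages, dividing each message evenly among the pairs of preimages of its endpoints. The normalized volumes are unchanged. The images of the directions form the list $u_1,\dots,u_\Delta$, and the long-haul round remains a long-haul round. ∎

### A.4 Proof of Theorem 7

Each link of $G_0$ is lengthened by at most 18, so each segment still has length $O(\ell)$. Each overlay link corresponds to a hub-to-hub path of length at most 8. Each physical link lies on at most four of these paths. Hence the hubs can simulate one overlay step in 8 steps, with at most four times the load.

**Choosing the marks.** For gateways $x,y$, define the route $\mathcal R(x,y)$ in three parts:

1. from the hub of $x$ to the end of its segment;
2. along the chosen path of $G_0$ to the start of the segment of $y$;
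3. along that segment to the hub of $y$.

A node of $G_0$ starts at most $d$ segments and ends at most $d$. So every link lies on at most $K=d^2N(\log N)^c+2N_1$ routes.

Mark a uniformly random link in each segment. A given link of $G_0$ is subdivided with probability at most $2/\ell$. Call $(x,y)$ *bad* if its middle path contains more than $200D/\ell$ subdivided links, and *good* otherwise. The middle path does not depend on the marks. By Markov's inequality, some marking has at most $N_1^2/100$ bad pairs. Fix it. Good pairs then have routes of length at most $D+O(D/\ell+\ell)$.

**Choosing the bijection.** We claim that a uniformly random $\varphi$ has the following two properties with probability $1-o(1)$.

(a) For all $a\ne a'$, there is an $i$ such that $(\varphi(a,i),\varphi(a',i))$ is good.

(b) For every $b\neq0$, each link lies on at most $(\log N)^{O(1)}$ of the $N_1$ routes $\mathcal R(\varphi(a,i),\varphi(a+b,i))$.

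For (a), reveal the $\Delta$ disjoint pairs one at a time. Each is bad with conditional probability at most $(N_1^2/100)/(N_1-2\Delta)^2\le1/50$. So (a) fails with probability at most $9^n\,50^{-\Delta}=o(1)$.

For (b), note that translation by $b$ consists of 3-cycles. The ordered pairs thus split into three classes, each of $N_1/3$ disjoint pairs. Reveal one class pair by pair. At least $N_1/3+2$ gateways are unused before each pair. Its route therefore contains a given link with conditional probability at most $9K/N_1^2$.

The count for this class and link is dominated by a binomial variable with mean at most $3K/N_1=(\log N)^{O(1)}$. By the Chernoff bound, it exceeds $\max(18K/N_1,\,3\log_2N)$ with probability at most $N^{-3}$. There are at most $3dN^2$ choices of $b$, class and link, which proves the claim. Fix such a $\varphi$.

**Cluster exchanges.** Call $\{a\}\times\mathbb Z_\Delta$ a *cluster*, and let $q=\lceil\log_2\Delta\rceil=O(\log n)$. The links $i\to2i,\,2i+1$ join every ordered pair in a cluster by a walk of length $q$. A link occupies a given position in only $2^{q-1}\le\Delta$ such walks. So an all-to-all inside each cluster, with $w$ data per hub, takes $q$ overlay steps of load at most $w$.

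**The schedule.** It has three components.

*Access.* Assign every node to one segment on which it lies. A node sends its data along the tour to the hub of the next segment. At the end, it receives its output from the hub of the previous segment. This takes $O(\ell)$ steps of load $O(\ell M)$.

What remains is traffic of $O(\ell^2M/N)$ per ordered pair of hubs. Pad it to an all-to-all with $M'=O(\ell M)$ data per hub. To perform this, the hubs $(\cdot,i)$ run one copy of Theorem 6 for each $i$, and one cluster exchange follows.

*Short round $s$.* In a cluster exchange, hub $(a,i)$ passes its $2w_sM'/\Delta$ data for direction $i'$ to hub $(a,i')$. That hub sends $w_sM'$ on each of its links to $(a\pm u_{i'},i')$. A second cluster exchange returns the data to the correct copies. This takes $O(\log n)$ steps of load $O(w_sM')$.

*Long-haul round.* Let $\varepsilon=\exp(-n^\rho)$. For each $b\neq0$, cluster $a$ gathers its $w_b\Delta M'$ data for $a+b$ at a hub supplied by (a). The data follows the good route, one link per step, and is then distributed in cluster $a+b$.

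Gathering and distribution are padded cluster exchanges with at most $\varepsilon\Delta M'$ data per hub. By (b), the load along the routes is at most $\varepsilon\Delta M'(\log N)^{O(1)}$ per step. Since $\Delta=(\log N)^{O(1)}$, the maximum loads of all these steps sum to $o(M)$. The number of steps is at most $D+O(D/\ell+\ell+\log n)$.

**Totals.** Adding the components gives

$$T_L/\alpha\le D+O\big(D/\ell+\ell+n^{1-\rho}\log n\big),\qquad T_B=O\big(\ell^2+\ell\,n^{1-\rho}\log n\big)\frac MB .$$

Now use $\ell=\Theta(n^\kappa)$, $D=O(n)$, $n=\Theta(\log N)$ and $2\kappa<\rho$. ∎

### A.5 Proof of Theorem 1 and Corollary 2

Choose an even $N_0\in[N-9N_1,\,N-8N_1]$. We use two published results.

- The generalized Kautz digraph on $N_0$ nodes is $d$-regular and has diameter at most $\lceil\log_dN_0\rceil$ [14].
- For fixed $d\ge3$ and large even $N_0$, almost every undirected $d$-regular graph on $N_0$ nodes has diameter at most $\log_{d-1}N_0+\log_{d-1}\ln N_0+O(1)$ [15].

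In either case we obtain $G_0$ with diameter $D$ satisfying $\hat d^{\,D}=O(N\log N)$. Choose any shortest paths. For each length and each position, at most $\hat d^{\,D}$ of them pass through a given link, because shortest paths do not backtrack. So each link lies on at most $D^2\hat d^{\,D}=O(N\log^3N)$ paths. Theorem 7 applies with $D\le\log_{\hat d}N+O(\log\log N)$, which proves Theorem 1.

For the corollary we use Valiant's two-phase method [16]. One padded all-to-all sends stripe $j$ of every input to node $j$. That node computes stripe $j$ of every output, and a second all-to-all delivers the results. ∎

### A.6 Proof of Theorem 3

The nodes of $L^n(G)$ are the walks of $G$ with $n$ links. Its links are the walks with $n+1$ links. In particular, $n=\Theta(\log N)$.

We find a sparse cut by the minimizer method of [17]. Put $k=\lfloor n/2\rfloor$, and call a subwalk with $k$ links a *window*. Give each $k$-link walk of $G$ an independent uniform priority in $[0,1]$ and an independent fair colour, red or blue. A node takes the colour of its window of least priority.

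In a uniformly random link of $L^n(G)$, two specified windows coincide with probability at most $d^{-k}$, since each step of the later window is forced. If all $n-k+2$ windows are distinct, the two endpoints can differ in colour only when the first or last window has the least priority. The expected number of red-to-blue links is therefore at most

$$dN\left(\frac2{n-k+2}+n^2d^{-k}\right)=O(dN/n).$$

Two independent uniform nodes share a window with probability at most $n^2d^{-k}$. So the expected number of ordered red–blue pairs is at least $(1/4-o(1))N^2$.

Now fix a colouring, and fix all messages except those from red nodes to blue nodes. The blue outputs are determined by the bits that cross the red-to-blue links, and each link carries at most $T_BB/d$ bits. Exact recovery therefore requires

$$\frac{T_BB}{d}\cdot\#\{\text{red-to-blue links}\}\ \ge\ \frac MN\cdot\#\{\text{red–blue pairs}\}.$$

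Taking expectations gives $T_B=\Omega(n)\cdot M/B$. ∎
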